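# The Optimal Convergence Exponent of Share-Based Recommenders in a Two-Product Market

Claude

*Autonomous unpublished manuscript*

Miller and Hosanagar showed that recommending products in proportion to their market shares leaves no popularity bias in the limit. The approach to that limit can be slow. If consumers accept recommendations with probability $\pi>1/2$, the error after $t$ purchases has order $t^{-(1-\pi)}$. We determine how far this can be improved in their two-product model by rules that see only the current shares and $t$. Among rules whose downward slope in the share is $O(t^\ell)$, the supremum of attainable exponents is $\min\{1-\pi+\ell,\,1/2\}$. No such rule exceeds it outside a null set of preferences, and explicit rules approach it for all interior preferences. In particular, probabilistic item selection has the best exponent among monotone rules, including discontinuous and time-varying ones. The conclusion changes if failure is allowed with a fixed probability $\delta>0$. Given an upper bound on $\pi$ below one, a monotone rounding rule then has error at most $t^{-1/2+o(1)}$, for any number of products.

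## 1 Introduction

A recommender trained on sales data also produces those data. A product that sells well early by chance is recommended more often, and the resulting purchases preserve its lead. Fleder and Hosanagar [2009] showed that recommending the best seller can make this distortion permanent. Miller and Hosanagar [n.d.] proposed *probabilistic item selection* (PI), which recommends each product with probability equal to its share. In a two-product model, they proved that expected shares converge to consumers' underlying preferences.

That guarantee does not say how long a distortion lasts. If 90% of recommendations are accepted, halving the error under PI takes about a thousand times as many purchases. Without a recommender it takes four times as many. We ask whether a different use of the same information can close this gap.

The question rests on a particular assumption of Miller and Hosanagar: the recommender sees market shares and ignores the order of purchases. We keep this assumption, but let the designer choose a different function of the shares in every period. This admits annealing schedules, moving thresholds and planned exploration.

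We obtain three results.

1. With two products, no monotone rule improves on the exponent of PI, except on a null set of preferences. More generally, allowing a downward slope of order $t^\ell$ adds at most $\ell$ to the exponent.
2. This bound is tight. Adding a vanishing ripple to PI attains every smaller exponent, up to the statistical limit of $1/2$.
3. Given a bound on the acceptance probability, a monotone rule attains exponent $1/2$ with any prescribed probability below one. The first result therefore cannot be strengthened to a failure probability that is uniform over rules.

## 2 Background on Convergence Speed in Recommender Systems

**2.1 Related Literature.** The model is a generalized Pólya urn in the sense of Hill et al. [1980]. Under PI the urn is linear, and its change of behavior at $\pi=1/2$ is classical [Freedman, 1965]. The same transition appears in the elephant random walk [Baur and Bertoin, 2016]. For proportional recommendations on a network, Bressan et al. [2016, Theorem 2] state an $O(t^{-(1-\pi)})$ bound for expected shares, where $\pi$ is the largest acceptance probability.

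The closest results for nonlinear rules that we know of are those of Maulik et al. [2024, Theorem 2.11]. They consider a fixed urn function with a unique attracting fixed point, twice differentiable there with slope $\eta\in(1/2,1)$. They show that the error multiplied by $t^{1-\eta}$ converges almost surely. Such results analyze a given smooth rule through its derivative. We optimize over sequences of rules, which need have no limit and no derivative. Faster convergence through reweighting the history has been studied for ratings [Xie et al., 2024], but reweighting uses chronology.

Two ideas from other fields inform our arguments. Statistical superefficiency is confined to a null set of parameters [Le Cam, 1953]. Our lower bound has the same form, and the part giving $1/2$ is a standard testing argument. Our ripple is inspired by transport under spatially periodic forcing [Reimann, 2002].

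**2.2 Measuring Speed.** A retailer experiences one sales history, and errors of opposite sign can cancel in expectation. We therefore measure realized error. If $x_t$ is a product's share and $p$ is its purchase probability without recommendations, the *convergence exponent* of a rule $\rho$ is

$$\Gamma(\rho,p)=\sup\{\gamma\ge 0:\ t^\gamma(x_t-p)\text{ is bounded in probability}\}.$$

An upper bound on $\Gamma$ also rules out larger exponents almost surely, in mean absolute error and in root mean square error. It must allow exceptional values of $p$, since the constant rule $\rho\equiv p_0$ has exponent $1/2$ when $p=p_0$.

## 3 Model

**3.1 Share-Based Framework.** There are two products, white and black. Let $W_t$ be the number of white purchases among the first $t$, and let $x_t=W_t/t$. The record starts with one purchase of each, so $W_2=1$.

A *rule* is a deterministic sequence of functions $\rho_t:[0,1]\to[0,1]$. It may depend on $\pi$ but not on $p$. At time $t$, white is recommended with probability $\rho_t(x_t)$. The consumer accepts with probability $\pi\in(0,1)$, and otherwise buys white with probability $p$. With $\varepsilon=1-\pi$,

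$$\Pr(W_{t+1}=W_t+1\mid\text{past})=\varepsilon p+\pi\rho_t(x_t). \tag{1}$$

PI is the rule $\rho_t(x)=x$. For $\ell\ge0$, let $\mathcal R_\ell$ be the class of rules for which some constant $\Lambda\ge 0$ satisfies

$$\rho_t(x)-\rho_t(y)\ge-\Lambda t^\ell(x-y)\qquad\text{for all }t\text{ and all }x\ge y. \tag{2}$$

This condition limits only how sharply a product can be penalized for gaining share. The class $\mathcal R_0$ contains every *monotone* rule, meaning that each $\rho_t$ is nondecreasing. It also contains every uniformly Lipschitz rule.

**3.2 Rippled Item Selection.** Our first construction agrees with PI on narrow, evenly spaced intervals of shares, which we call *gates*. Between gates it favors white slightly for a while, then favors black, and then returns to PI.

During the white phase, the share is carried quickly upward to the next gate. Inside a gate, its drift points toward $p$. It therefore tends to pass gates below $p$ and stop at gates above $p$. Consumer preferences now have to move the share only across the gates, which make up a small part of the distance. Section A.3 gives the parameters.

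**3.3 Rounded Item Selection.** Our second construction rounds the share to a grid before sampling. Holding a grid fixed pulls the share toward a grid point, and the small remaining displacement indicates on which side $p$ lies. Refining the grid then makes the market carry out a bisection search. Section A.4 gives the schedule.

**3.4 Theory.** Propositions 1 and 2 in Appendix A, together with the classical rate of PI, give our main result.

**Theorem.** *In the two-product model, let $0<\pi<1$, $\ell\ge0$ and*

$$\gamma^*=\min\{1-\pi+\ell,\ 1/2\}.$$

*(i) Every rule $\rho\in\mathcal R_\ell$ has $\Gamma(\rho,p)\le\gamma^*$ for Lebesgue-almost every $p$.*

*(ii) For every $\gamma<\gamma^*$, some rule in $\mathcal R_\ell$ has $E(x_t-p)^2=O(t^{-2\gamma})$ for every $p\in(0,1)$. If $\ell=0$, PI is such a rule. If $\ell>\max\{0,\pi-1/2\}$, the value $\gamma=1/2$ is also attained.*

The reason for (i) is as follows. Suppose a market with preference $p$ has reached a share $q>p$ by chance. The rule cannot distinguish it from a market whose true preference is $q$, and an accurate rule must hold that second market nearly still. By (2), the first market can then pass the second at little more than the speed supplied by their difference in preferences. Repeating this comparison at successive values of $q$ limits the speed of the whole recovery.

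## 4 Evaluation

**4.1 Comparison of Rules.** Table 1 compares the guarantees when $\pi>1/2$. The last three rows assume a known upper bound on $\pi$ below one.

*Table 1. Two-Product Guarantees for $\pi>1/2$*

| Rule | Downward slope | Error bound | Sense |
|---|---|---|---|
| PI (classical) | none | $O(t^{-(1-\pi)})$ | root mean square |
| Rippled, $0<\ell\le\pi-\frac12$ | $O(t^\ell)$ | $O(t^{-\gamma})$, any chosen $\gamma<1-\pi+\ell$ | root mean square |
| Rippled, $\ell>\pi-\frac12$ | $O(t^\ell)$ | $O(t^{-1/2})$ | root mean square |
| Rounded | none | $t^{-1/2+o(1)}$ | all $t$, with probability $1-\delta$ |

The last row is Proposition 3, which also covers any number of products. Its failure probability cannot be removed. By Proposition 1(b), when $\pi>1/2$, a monotone rule that usually beats the exponent of PI must, for almost every such $p$, sometimes leave the market converging no faster than that exponent forever.

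**4.2 Practical Considerations.** These results concern exponents. The constants in our constructions are large, and we make no claim about their performance on real data. The slow event in the lower bound may be very rare.

The restriction to share-based rules is also essential. If the platform recommends the most recent purchase, purchases form a two-state Markov chain with stationary probability $p$, and the root mean square error is $O(t^{-1/2})$. The lower bound thus measures the cost of discarding chronology.

## 5 Conclusion

In the two-product model, PI has the optimal convergence exponent among monotone share-based rules, up to null sets of preferences. When $\pi>1/2$, a larger exponent requires penalizing gains in share with a slope that grows polynomially. The rate of an uninfluenced market is attainable if the growth exponent exceeds $\pi-1/2$, and unattainable if it is smaller. We have not determined the corresponding trade-off for three or more products.

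## References

Erich Baur and Jean Bertoin. 2016. Elephant random walks and their connection to Pólya-type urns. *Physical Review E* 94, 052134.

Marco Bressan, Stefano Leucci, Alessandro Panconesi, Prabhakar Raghavan, and Erisa Terolli. 2016. The limits of popularity-based recommendations, and the role of social ties. In *Proceedings of KDD 2016*. arXiv:1607.04263.

Daniel Fleder and Kartik Hosanagar. 2009. Blockbuster culture's next rise or fall: The impact of recommender systems on sales diversity. *Management Science* 55, 5, 697–712.

David A. Freedman. 1965. Bernard Friedman's urn. *Annals of Mathematical Statistics* 36, 956–970.

Bruce M. Hill, David Lane, and William Sudderth. 1980. A strong law for some generalized urn processes. *Annals of Probability* 8, 214–226.

Lucien Le Cam. 1953. On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *University of California Publications in Statistics* 1, 277–330.

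Krishanu Maulik, Parthanil Roy, and Tamojit Sadhukhan. 2024. Asymptotic properties of generalized elephant random walks. arXiv:2406.19383.

Alex P. Miller and Kartik Hosanagar. n.d. Improving recommendation diversity with probabilistic item selection. Manuscript, Wharton School.

Peter Reimann. 2002. Brownian motors: Noisy transport far from equilibrium. *Physics Reports* 361, 57–265.

Hong Xie et al. 2024. Analytical and empirical study of herding effects in recommendation systems. arXiv:2408.10895.

## A Appendix

### A.1 Analytical Framework

By (1), for $n\le t$,

$$W_t=W_n+\varepsilon p\,(t-n)+\pi\sum_{s=n}^{t-1}\rho_s(x_s)+M_t-M_n, \tag{3}$$

where $M$ is a martingale whose increments are conditionally centered Bernoulli variables. Hoeffding's lemma and the maximal inequality for nonnegative supermartingales give, conditionally on the history at time $n$,

$$\Pr\Big(\max_{u\le m}|M_{n+u}-M_n|\ge a\Big)\le2e^{-2a^2/m}, \tag{4}$$

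$$\Pr\big(|M_{n+u}-M_n|\ge au\text{ for some }u\ge m\big)\le2e^{-2a^2m}. \tag{5}$$

In terms of shares,

$$x_{t+1}-x_t=\frac{\varepsilon(p-x_t)+\pi(\rho_t(x_t)-x_t)}{t+1}+\frac{M_{t+1}-M_t}{t+1}. \tag{6}$$

We call the first term the *drift*. We always have $|x_{t+1}-x_t|\le1/(t+1)$. For PI, (6) gives

$$E(x_{t+1}-p)^2\le\Big(1-\frac{\varepsilon}{t+1}\Big)^2E(x_t-p)^2+\frac1{4(t+1)^2}.$$

Iterating gives the classical bounds $O(t^{-2\varepsilon})$, $O(t^{-1}\log t)$ and $O(t^{-1})$ for $\varepsilon<1/2$, $\varepsilon=1/2$ and $\varepsilon>1/2$, respectively. This proves part (ii) of the Theorem for $\ell=0$.

### A.2 Lower Bound for Share-Based Rules

**Proposition 1.** *Let $\rho\in\mathcal R_\ell$.*

*(a) For almost every $p$, $\Gamma(\rho,p)\le\min\{\varepsilon+\ell,1/2\}$.*

*(b) Let $\varepsilon+\ell<\gamma<1/2$. The following holds for almost every $p$. If $\Pr_p(|x_t-p|\le t^{-\gamma})\ge2/3$ for all large $t$, then for every $\beta>\varepsilon$,*

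$$\Pr\nolimits_p\big(x_t\ge p+t^{-\beta}\text{ for all large }t\big)>0.$$

For $\gamma>0$ and an integer $T\ge2$, define the Borel set

$$A=A(\gamma,T)=\{q\in[0,1]:\ \Pr\nolimits_q(|x_t-q|\le t^{-\gamma})\ge2/3\text{ for all }t\ge T\}.$$

For $\gamma<1/2$, let $Q_n$ be the event that $|M_t-M_s|\le n^{1-\gamma}$ for all $s,t\in[n,2n]$. By (4), under any preference and any history up to time $n$, it fails with probability at most $2\exp(-n^{1-2\gamma}/2)$.

The proof rests on the following speed limit.

**Lemma 1.** *Let $\gamma<1/2$, and let $n$ be large in terms of $\gamma$ and $T$. Put $h=n^{-\gamma}$ and $L=\Lambda(2n)^\ell$. Let $q\in A$ with $q>p$, and let $g>3h$. Suppose a trajectory of the market with preference $p$ satisfies $Q_n$, and has $x_a\ge q+g$ and $x_b<q-h$, where $n\le a\le b\le2n$. Then*

$$b-a\ge\frac{n(g-3h)}{\varepsilon(q-p)+Lg}.$$

*Proof.* Consider the market with preference $q$, with counts $V_t$ and shares $y_t$. The events $|y_a-q|\le h$ and $|y_b-q|\le h$ each have probability at least $2/3$, and its event $Q_n$ has probability greater than $2/3$. Fix one trajectory satisfying all three.

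Let $G_t=W_t-V_t$. Then $G_a\ge n(g-h)$ and $G_b<0$. Let $b'$ be the first time after $a$ at which $G<0$, and let $a'$ be the last time in $[a,b')$ at which $G\ge n(g-h)$.

Since $G$ changes by at most one per step and $nh\ge1$, we have $0\le G_s\le ng$ for $a'\le s<b'$. At these times $0\le x_s-y_s\le g$, so (2) gives $\rho_s(x_s)-\rho_s(y_s)\ge-Lg$. Subtracting the two instances of (3),

$$0>G_{b'}\ge n(g-h)-(b'-a')\big(\varepsilon(q-p)+Lg\big)-2nh.$$

The claim follows because $b-a\ge b'-a'$. ■

*Proof of Proposition 1.* We begin with (b). By the Lebesgue density theorem and a countable union over $T$, it suffices to treat a density point $p\in(0,1)$ of $A(\gamma,T)$. Fix $\beta$ and $\alpha$ with

$$\varepsilon<\beta,\qquad \beta+\ell<\alpha<\gamma.$$

Since $\beta>\varepsilon$, we can choose $\lambda\in(1,2)$ close enough to one that

$$1-\lambda^{-\beta}>\varepsilon(\lambda-1). \tag{7}$$

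Put $n_k=\lceil\lambda^k\rceil$ and $d_k=\lambda^{-\beta k}$.

*Claim.* For all large $k$, if $x_{n_k}\ge p+d_k$ and $Q_{n_k}$ holds, then $x_t\ge p+d_{k+1}$ throughout $[n_k,n_{k+1}]$.

To prove this, write $n=n_k$, take $h$ and $L$ as in Lemma 1, and set $g=n^{-\alpha}$. As $k\to\infty$, we have $h=o(g)$, $g=o(d_k)$ and $Lg=o(d_k)$. Let

$$I=[\,p+d_{k+1}+h,\ p+d_k-g\,].$$

Since $p$ is a density point, $A\cap I$ has measure $(1-\lambda^{-\beta}-o(1))d_k$. By averaging over translates of the progression $(g+2h)\mathbb Z$, we find points $q_1>\dots>q_r$ of $A\cap I$, spaced at least $g+2h$ apart, with

$$r\ge(1-\lambda^{-\beta}-o(1))\,d_k/g.$$

Suppose the share falls below $p+d_{k+1}$ by time $n_{k+1}\le2n$. Let $b_0=n$, and let $b_i\le n_{k+1}$ be the first time after $n$ at which $x<q_i-h$. Then $x_{b_0}\ge q_1+g$. Steps have size at most $h$, so $x_{b_{i-1}}\ge q_{i-1}-2h\ge q_i+g$ for $i\ge2$.

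Lemma 1 therefore gives $b_i-b_{i-1}\ge(1-o(1))\,ng/(\varepsilon d_k)$, uniformly in $i$. Summing over $i$,

$$(\lambda-1+o(1))\,n=n_{k+1}-n\ge\frac{1-\lambda^{-\beta}-o(1)}{\varepsilon}\,n.$$

The error terms are deterministic, so this contradicts (7) for large $k$. The claim follows.

Now choose $k_0$ so large that the claim holds for $k\ge k_0$, that $1-1/n_{k_0}\ge p+d_{k_0}$, and that

$$\sum_{k\ge k_0}2\exp(-n_k^{1-2\gamma}/2)<1.$$

With probability at least $(\varepsilon p)^{n_{k_0}}$, every purchase after the initial two and up to time $n_{k_0}$ is white. In that case $x_{n_{k_0}}\ge p+d_{k_0}$. Conditionally on this, all the events $Q_{n_k}$ with $k\ge k_0$ hold together with positive probability. By induction, we then have $x_t-p\ge\lambda^{-\beta}t^{-\beta}$ for all $t\ge n_{k_0}$. Since $\beta$ can be arbitrarily close to $\varepsilon$, (b) follows.

For (a), suppose first that $\varepsilon+\ell<1/2$ and $\Gamma(\rho,p)>\varepsilon+\ell$. Choose a rational $\gamma$ strictly between $\varepsilon+\ell$ and $\min\{\Gamma(\rho,p),1/2\}$. Then $t^\gamma(x_t-p)\to0$ in probability. The hypothesis of (b) holds, but its conclusion fails for $\beta=\gamma$. Hence $p$ lies in a countable union of null sets.

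It remains to show that $\Gamma\le1/2$ almost everywhere. Fix a rational $\gamma>1/2$, and let $p\in(0,1)$ and $q\ne p$ both belong to $A(\gamma,T)$. Put $t=\lceil(3/|q-p|)^{1/\gamma}\rceil$. If $q$ is close to $p$, then $t\ge T$, and the two laws of $x_t$ have total variation distance at least $1/3$.

On the other hand, the Kullback–Leibler divergence between Bernoulli laws with means $u$ and $v$ is at most $(u-v)^2/(v(1-v))$. By (1) and the chain rule, the divergence between the two histories is at most $t(q-p)^2/(p(1-p))$. This tends to zero as $q\to p$. Pinsker's inequality shows that $p$ is isolated in $A(\gamma,T)$. Each such set is therefore countable, and together they contain every $p$ with $\Gamma(\rho,p)>1/2$. ■

### A.3 Attaining the Bound with Rippled Item Selection

**Proposition 2.** *Let $\bar\pi\in(0,1)$, $\ell>0$ and $0<\gamma\le1/2$, with $\gamma<1-\bar\pi+\ell$. There is a rule for which $\rho_t$ is $(1+t^\ell)$-Lipschitz, $\sup_x|\rho_t(x)-x|\to0$, and*

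$$E(x_t-p)^2=O(t^{-2\gamma})$$

*for every $\pi\in(0,\bar\pi]$ and $p\in(0,1)$. The implied constant may depend on $p$, $\pi$ and the parameters of the rule.*

Write $\varepsilon_0=1-\bar\pi$. By decreasing $\ell$ if necessary, while keeping it positive, we may assume that $\beta:=\gamma-\ell$ lies in $(0,\varepsilon_0)$. Choose $\eta\in(0,1/4)$ so that

$$\mu:=\Big(\frac{1+3\eta}{2}\Big)^{\varepsilon_0}<2^{-\beta},$$

and let $K=54/(\eta\varepsilon_0)$. Use PI for $t<4$. For each power of two $n\ge4$, put

$$\kappa=2n^{-\gamma},\qquad h=K\kappa,\qquad L=n^\ell,\qquad m=\lceil\eta n\rceil.$$

The *gates* are the intervals $[ih-\kappa,ih+\kappa]$ for $i\in\mathbb Z$. Let $\xi(x)=L\min\{\kappa,\operatorname{dist}(x,\text{gates})\}$, and define

$$\rho_t(x)=\begin{cases}\min\{1,x+\xi(x)\},&n\le t<n+m\quad\text{(upward pass)},\\ \max\{0,x-\xi(x)\},&n+m\le t<n+2m\quad\text{(downward pass)},\\ x,&n+2m\le t<2n.\end{cases}$$

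The Lipschitz bound is immediate, and $|\rho_t(x)-x|\le L\kappa=2n^{-\beta}$.

To control the noise on $[n,2n]$, let

$$D_t=\sum_{s=n}^{t-1}\frac{M_{s+1}-M_s}{s+1}.$$

Declare an *alarm* whenever $D$ differs by more than $\kappa/2$ from its value at the previous alarm, or from $D_n$ if there has been none. Let $N$ be the number of alarms in $(n,2n]$.

The conditional variances of the increments of $D$ sum to at most $1/(4n)$. By Kolmogorov's inequality for martingales, each further alarm has conditional probability at most $1/(n\kappa^2)\le1/4$. Thus

$$\Pr(N\ge j)\le4^{-j}. \tag{8}$$

If $(a,b]$ contains no alarm, then $|D_t-D_a|\le\kappa$ for $t\in[a,b]$. Increments of $D$ have size at most $1/n\le\kappa/2$, so in general $|D_b-D_a|\le(N+1)\kappa$.

The next two lemmas hold on every trajectory. The first bounds the harm the ripple can do, and the second measures its benefit.

**Lemma 2.** *For $n\le s\le t\le2n$,*

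$$\min\{x_s,p\}-(N+2)h\le x_t\le\max\{x_s,p\}+(N+2)h.$$

*Proof.* If the upper bound fails, at least $N+1$ gates lie strictly between $\max\{x_s,p\}$ and $x_t$. For each of them, let $b$ be the first time after $s$ at which the share is above the gate. Let $a-1$ be the last time before $b$ at which it is below the gate.

During $[a,b)$ the share is inside the gate, where the rule agrees with PI and the drift is negative. Hence

$$D_b-D_a\ge x_b-x_a>2\kappa-1/n>\kappa,$$

so $(a,b]$ contains an alarm. These time intervals are disjoint for different gates, which gives $N+1$ alarms, a contradiction. The lower bound is symmetric. ■

**Lemma 3.** *Let $e_t=|x_t-p|$. For all powers of two $n$ above a deterministic threshold:*

*(a) $e_{2n}\le\mu e_n+6(N+1)h$.*

*(b) If $e_n\le\pi L\kappa/K$, then $e_{2n}\le e_n/2+6(N+1)h$.*

*Proof.* (a) At time $s=n+2m$, Lemma 2 gives $e_s\le e_n+(N+2)h$. From then until time $2n$ the rule is PI. With $\omega_u=\prod_{v=u+1}^{2n}(1-\varepsilon/v)$, equation (6) gives

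$$x_{2n}-p=\omega_s(x_s-p)+\sum_{u=s}^{2n-1}\omega_{u+1}(D_{u+1}-D_u).$$

For large $n$, we have $\omega_s\le((s+1)/(2n+1))^\varepsilon\le\mu$. The weights increase to one, so summation by parts bounds the sum in absolute value by $(N+1)\kappa$. This proves (a).

(b) Write $e=e_n$. The case $e=0$ follows from Lemma 2, so assume $e>0$. Take $n$ large enough that $L\kappa\le\min\{p,1-p\}$.

Suppose first that $x_n=p-e$. We show that some $s\in[n,n+m]$ has

$$x_s\ge p-e/2-2(N+1)h. \tag{9}$$

We may assume that $x_t<p-e/2$ throughout the upward pass. Then the rule is never truncated at one, and every step has drift at least $\varepsilon e/(4n)$.

Put $v=\kappa n/(\varepsilon e)\ge1$, and cut the pass into consecutive windows of $w=\lceil53v\rceil\le54v$ steps. We claim that a full window $(a,a+w]$ with no alarm has total drift at least $h$.

Let $z_t=x_t-(D_t-D_a)$. The increments of $z$ are the drifts, and $|z_t-x_t|\le\kappa$ in the window. Suppose that $z$ gains less than $h$. We count the steps of two kinds.

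- *Steps with $\operatorname{dist}(z_t,h\mathbb Z)<3\kappa$.* These start in at most two intervals of length $6\kappa$. Each advances $z$ by at least $\varepsilon e/(4n)$, so there are at most $2(24v+1)\le50v$ of them.
- *All other steps.* Here $\xi(x_t)=L\kappa$, so the drift is at least $\pi L\kappa/(2n)\ge Ke/(2n)$. There are at most $2nh/(Ke)\le2v$ of them.

The total is less than $w$, a contradiction. This proves the claim.

The pass contains at least $m/w-1\ge e/h-1$ full windows, and at most $N$ of them contain an alarm. Its total drift is therefore at least $e-(N+1)h$. The noise subtracts at most $(N+1)\kappa$, so (9) holds with $s=n+m$.

Applying Lemma 2 from time $s$ for the lower bound, and from time $n$ for the upper bound, gives

$$p-e/2-(3N+4)h\le x_{2n}\le p+(N+2)h.$$

If $x_n=p+e$, Lemma 2 shows that the downward pass starts no higher than $p+e+(N+2)h$. The mirror image of the argument gives $e_{2n}\le e/2+(4N+6)h$. ■

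*Proof of Proposition 2.* Let $n$ range over powers of two, and write $\|\cdot\|_r$ for the $L^r$ norm. By (8) and Lemma 3(a), for every $r\ge1$,

$$\|e_{2n}\|_r\le\mu\|e_n\|_r+O(n^{-\gamma}).$$

Choose $\beta'\in(\beta,\gamma)$ with $\mu<2^{-\beta'}$. Iteration gives $\|e_n\|_r=O(n^{-\beta'})$.

The threshold in Lemma 3(b) equals $(2\pi/K)n^{-\beta}$. By Markov's inequality with $r$ large, $e_n$ exceeds it with probability $O(1/n)$. Since $e_{2n}\le1$ and $\gamma\le1/2$, Lemma 3(b) yields

$$\|e_{2n}\|_2\le\tfrac12\|e_n\|_2+O(n^{-\gamma}).$$

As $1/2<2^{-\gamma}$, it follows that $\|e_n\|_2=O(n^{-\gamma})$. Lemma 2 and (8) extend the bound to all times between $n$ and $2n$. ■

### A.4 Fixed-Confidence Acceleration with Rounded Item Selection

We now allow $J\ge2$ products with preference vector $\theta$, starting from any record of two purchases. A consumer who does not follow the recommendation buys according to $\theta$.

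Let $x_{t,j}$ be the share of product $j$, and let $F_{t,j}=x_{t,1}+\dots+x_{t,j}$. A monotone rule defines a recommender by requiring, for each $j<J$, that the recommendation lie in $\{1,\dots,j\}$ with probability $\rho_t(F_{t,j})$. The identity function again gives PI.

**Proposition 3.** *Let $\bar\pi,\delta\in(0,1)$, $J\ge2$ and $B=\lceil16/(1-\bar\pi)\rceil$. There is a monotone rule with the following property. For every $\pi\le\bar\pi$ and every $\theta$, with probability at least $1-\delta$,*

$$\max_j|x_{t,j}-\theta_j|\le2B^{\,2+\sqrt{\log_2t}}\sqrt{\frac{\ln(2J/\delta)}{t}}\qquad\text{for all }t\ge2.$$

Each $F_{t,j}$ follows the two-product law (1) with $p=\theta_1+\dots+\theta_j$. It therefore suffices to prove half this bound for $|x_t-p|$, for every $p\in[0,1]$ and every initial record, with failure probability at most $\delta/J$. Again write $\varepsilon_0=1-\bar\pi$.

For $g\in\{1,\frac12,\frac14,\dots\}$, divide $[0,1]$ into *$g$-cells* $[ig,(i+1)g)$, with the last cell closed. Let $\operatorname{mid}_g(x)$ be the midpoint of the cell containing $x$. Let $\operatorname{end}_g(x)$ be the nearest multiple of $g$, with ties rounded up. Both functions are nondecreasing and constant on $(g/2)$-cells. Their two values at $x$ are the endpoints of the $(g/2)$-cell containing $x$, so

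$$\tfrac12(\operatorname{mid}_g+\operatorname{end}_g)=\operatorname{mid}_{g/2}. \tag{10}$$

Set $h_1=1$ and $n_1=\lceil B^2\ln(2J/\delta)\rceil$, and define

$$h_{k+1}=2^{-k}h_k,\qquad m_k=B2^kn_k,\qquad n_{k+1}=n_k+2^km_k.$$

Use PI before time $n_1$. *Cycle $k$* occupies $[n_k,n_{k+1})$. With $u=t-n_k$, its stages are

$$\rho_t=\begin{cases}\operatorname{end}_{h_k},&0\le u<m_k,\\ \operatorname{mid}_{h_k},&m_k\le u<2m_k,\\ \operatorname{end}_{h_k/2^i},&2^im_k\le u<2^{i+1}m_k,\quad1\le i<k.\end{cases}$$

In cycle 1 only, exchange the first two functions, so that the first stage uses the constant $1/2$.

Let $I_k=[n_k+m_k,\ n_{k+1}+m_{k+1})$. It consists of the later stages of cycle $k$ and the first stage of cycle $k+1$. For $t\in I_k$, rewrite (3) with $n=n_k$ as

$$x_t=\lambda_tp_t+(1-\lambda_t)b_t, \tag{11}$$

where

$$\lambda_t=\frac{n+\varepsilon(t-n)}t\in[\varepsilon_0,1],\qquad b_t=\frac1{t-n}\sum_{s=n}^{t-1}\rho_s(x_s),\qquad p_t=p+\frac{n(x_n-p)+M_t-M_n}{\lambda_tt}.$$

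**Lemma 4.** *Let $t\in I_k$ and $q\in[0,1]$. If $p_t\ge q$, and $\rho_s(x_s)\ge\rho_s(q)$ for all $s\in[n_k,t)$, then $\rho_t(x_t)\ge\rho_t(q)$. The same holds with these three inequalities reversed.*

*Proof.* Let $y_t(q)$ be the average of $\rho_s(q)$ over $s\in[n_k,t)$. Each stage of $I_k$ uses one of $\operatorname{mid}_g$ and $\operatorname{end}_g$, for some $g$. When the stage begins, $y_t(q)$ equals the value of the other function at $q$. This is immediate for the first stage of $I_k$. It follows for the rest by (10), because every stage of $I_k$ but the last doubles $t-n_k$.

Throughout the stage, $y_t(q)$ therefore lies in the closure $[l,r]$ of the $(g/2)$-cell containing $q$. The function $\rho_t$ is constant on that cell.

Under the first set of hypotheses, $b_t\ge y_t(q)\ge l$ and $p_t\ge l$. By (11), $x_t\ge l$, so $\rho_t(x_t)\ge\rho_t(q)$. In the reversed case there is nothing to prove if $r=1$. Otherwise $b_t\le r$ and $p_t\le q<r$, so $x_t<r$ and $\rho_t(x_t)\le\rho_t(q)$. ■

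*Proof of Proposition 3.* The recursions give

$$B^{k-1}n_1\le n_kh_k^2\le(2B)^{k-1}n_1. \tag{12}$$

Since $B\ge16$, it follows that $m_kh_{k+2}^2\ge2^kn_1/4$. Consider the event that

$$|M_t-M_{n_k}|\le\tfrac14\varepsilon_0h_{k+2}(t-n_k)\qquad\text{for all }k\text{ and all }t\ge n_k+m_k.$$

By (5), it fails with probability at most

$$\sum_{k\ge1}2\exp(-2^k\varepsilon_0^2n_1/32)\le\sum_{k\ge1}2\Big(\frac{\delta}{2J}\Big)^{8\cdot2^k}\le\frac\delta J.$$

We work on this event from now on.

Call time $t$ *$\tau$-accurate* if, for $q\in[0,1]$, we have $\rho_t(x_t)\ge\rho_t(q)$ whenever $q\le p-\tau$, and $\rho_t(x_t)\le\rho_t(q)$ whenever $q\ge p+\tau$. Put $\tau_k=h_{k+1}/2$. We prove the following by induction.

> $H_k$: $|x_{n_k}-p|\le h_k$, and every time in the first stage of cycle $k$ is $\tau_k$-accurate.

The statement $H_1$ holds because $h_1=1$ and the first function is constant. Assume $H_k$. For $t\in I_k$,

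$$|p_t-p|\le\frac{n_kh_k}{\varepsilon_0t}+\frac{h_{k+2}}4.$$

Using $t\ge B2^kn_k$ on $I_k$, and $t\ge B4^kn_k$ once $t\ge n_{k+1}$, we obtain

$$|p_t-p|\le\tau_k\ \text{ on }I_k,\qquad |p_t-p|\le\tau_{k+1}\ \text{ on }I_k\cap[n_{k+1},\infty). \tag{13}$$

By the first bound, Lemma 4 and induction on $t$, every time in $I_k$ is $\tau_k$-accurate. Each function used from time $n_k$ onward moves its argument by at most $h_k/2$. Hence $|b_t-p|\le\tau_k+h_k/2\le h_k$, and (11) gives

$$|x_t-p|\le h_k\qquad\text{for }t\in I_k. \tag{14}$$

Now let $g=h_{k+1}$. At $t=n_{k+1}$ we have $y_t(q)=\operatorname{mid}_g(q)$. Accuracy gives $b_t\ge\operatorname{mid}_g(p-\tau_k)\ge p-g$ if $p\ge\tau_k$, and otherwise $b_t\ge0>p-g$. Similarly, $b_t\le p+g$. By (11) and (13), $|x_{n_{k+1}}-p|\le h_{k+1}$.

It remains to improve the accuracy to $\tau_{k+1}$ in the first stage of cycle $k+1$, which uses $\operatorname{end}_g$. Every function used in cycle $k$ is constant on $g$-cells. Fix $q$ and write $\operatorname{end}_g(q)=ig$.

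- Suppose $q\le p-\tau_{k+1}$. We may assume $i>0$. Put $q'=(i-\frac12)g\le q$. It shares a $g$-cell with $q'-g/2\le p-\tau_k$, so $\rho_s(x_s)\ge\rho_s(q')$ throughout cycle $k$. By the second bound in (13) and Lemma 4, this inequality continues through the next stage, where $\rho_t(q')=\rho_t(q)$.
- Suppose $q\ge p+\tau_{k+1}$. We may assume $ig<1$. Put $q'=\max\{q,ig\}$. It shares a $g$-cell with $q'+g/2\ge p+\tau_k$, and $\operatorname{end}_g(q')=ig$. The same argument applies with the inequalities reversed.

This proves $H_{k+1}$, so (14) holds for every $k$.

Finally, let $t\in I_k$. Then $t\ge2^kn_k\ge2^{k^2}$, so $k\le\sqrt{\log_2t}$. Also $t\le B2^{k+2}n_{k+1}$, and (12) gives

$$th_k^2\le4B(16B)^kn_1\le B^{2k+4}\ln(2J/\delta).$$

Together with (14), this yields

$$|x_t-p|\le B^{\,2+\sqrt{\log_2t}}\sqrt{\frac{\ln(2J/\delta)}{t}}.$$

The intervals $I_k$ cover all $t\ge n_1+m_1$. For smaller $t$, the right side is at least one, because $n_1+m_1\le B^4\ln(2J/\delta)$. ■
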